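# A short existence proof for the Allen-Cahn variational inequality with a non-local constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Blank, Garcke, Sarbu and Styles that the mass-conserving Allen-Cahn variational inequality has a unique strong solution with unique Lagrange multipliers. As in their work, the domain is bounded and either convex or of class $C^{1,1}$, and the initial data lie in $H^1$, with values in $[-1,1]$ and mean in $(-1,1)$. The proof uses a time stepping in which the intermediate value theorem yields the multipliers together with pointwise bounds for them. We also verify directly that their primal-dual active set method finds the discrete solution in one step from nearby data, assuming their time step restriction and one node strictly between the obstacles.

**Key words:** Allen-Cahn variational inequality, mass constraint, Lagrange multipliers, cut-off, primal-dual active set method.

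**AMS subject classification.** 35K86, 35K55, 49J40, 90C33

## 1 Introduction

In the Allen-Cahn model with obstacle potential, two phases in a domain $\Omega\subset\mathbb R^d$ are described by a function $u$ with values in $[-1,1]$. This function follows the $L^2$-gradient flow of

$$E(u)=\int_\Omega\Big(\frac{\gamma\varepsilon}{2}|\nabla u|^2+\frac{\gamma}{2\varepsilon}(1-u^2)\Big)dx,\qquad \varepsilon,\gamma>0 .$$

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, $\langle v\rangle$ for the mean of $v$ over $\Omega$, and $\Omega_T:=\Omega\times(0,T)$. If the amount of each phase is conserved, the flow takes place in the closed convex set

$$\mathcal K:=\{v\in L^2(\Omega)\mid |v|\le1\text{ a.e.},\ \langle v\rangle=m\}.$$

Blank, Garcke, Sarbu and Styles [1] formulate the resulting variational inequality with multipliers $\mu_\pm(x,t)$ for the obstacles and $\lambda(t)$ for the mass:

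$$\lambda=\varepsilon^2\partial_tu-\gamma\varepsilon^2\Delta u-\gamma u+\mu_+-\mu_-\quad\text{a.e. in }\Omega_T,\tag{1}$$

$$u(0)=u_0,\qquad \partial_\nu u=0\quad\text{a.e. on }\partial\Omega\times(0,T),\tag{2}$$

$$u(t)\in\mathcal K\quad\text{for almost all }t\in(0,T),\tag{3}$$

$$\mu_\pm\ge0,\qquad\mu_\pm(1\mp u)=0\quad\text{a.e. in }\Omega_T.\tag{4}$$

Their Theorem 2.1 asserts that (1)-(4) is uniquely solvable. The proof in [1] penalizes the obstacles, solves the penalized equation by a Galerkin method, and passes to two successive limits. Its central difficulty is to estimate the multipliers uniformly in the penalty parameter, since $\lambda$ and $\mu_\pm$ are coupled.

Alternatively, $u$ can be obtained from the theory of subdifferential flows [2]. The multipliers then require a further argument; see [5, 7] for related constrained problems. For a unilateral problem with conserved mass on a surface, a bounded multiplier is obtained in [12] through a fast reaction limit.

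Our main goal is a proof in which the multipliers need no separate estimate. In each time step we move $v\in\mathcal K$ to $v+\tau(v+\lambda)$, cut off at $\pm1$, and solve one linear Neumann problem. The choice $\lambda=-1$ cannot increase the mass and $\lambda=1$ cannot decrease it, so some $\lambda\in[-1,1]$ preserves it. The parts that are cut off define $\mu_\pm$. What remains is a discrete heat equation with right-hand side bounded by $2$, and one estimate and one passage to the limit give existence, see Section 2. No existence theorem for nonlinear or parabolic equations is used.

Schemes of this type are known. The closest work is that of Budd and van Gennip [3], who construct the corresponding flow on finite graphs from a scheme combining diffusion with a mass-preserving thresholding. They solve that step by convex duality and also obtain bounds for the multiplier terms. Cut-offs with a scalar mass correction are used numerically in [4, 9, 10], and projecting after each time step goes back at least to Moreau [13]. Pointwise bounds for obstacle multipliers are in the spirit of Lewy and Stampacchia [11]. Our contribution is to turn such a scheme into a short existence proof for (1)-(4). The uniqueness argument is essentially that of [1].

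Section 3, which is independent of Section 2, treats the local convergence result [1, Theorem 4.1]. There we replace semi-smooth Newton theory by a finite termination argument of the kind known for linear complementarity problems [6].

## 2 Existence theory

We work under the hypotheses of [1]. As usual, a domain is open and connected.

**(A)** *$\Omega\subset\mathbb R^d$ is a bounded domain which is convex or of class $C^{1,1}$, $m\in(-1,1)$, and $u_0\in H^1(\Omega)\cap\mathcal K$.*

Let $H^2_\nu:=\{w\in H^2(\Omega)\mid\partial_\nu w=0\text{ on }\partial\Omega\}$. Besides weak compactness and Rellich's theorem, we use the following linear result, which is also needed in [1]; see [8, Theorems 2.4.2.7 and 3.2.1.3]. For $\tau>0$ and $g\in L^2(\Omega)$, the equation $w-\tau\Delta w=g$ has a unique solution $w\in H^2_\nu$. Taking $\tau=1$, the bounded inverse theorem gives

$$\|w\|_{H^2(\Omega)}\le C(\Omega)\,(\|w\|+\|\Delta w\|)\qquad\text{for all }w\in H^2_\nu.\tag{5}$$

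We first construct one time step. Set $P(s):=\max(-1,\min(s,1))$ and $(s)_+:=\max(s,0)$.

**Lemma 2.1** *Assume* (A), *and let $\tau>0$ and $v\in\mathcal K$. Then there are $w\in\mathcal K\cap H^2_\nu$, $\lambda\in[-1,1]$ and $\mu_\pm\in L^\infty(\Omega)$ such that, a.e. in $\Omega$,*

$$\frac{w-v}{\tau}-\Delta w=v+\lambda-\mu_++\mu_-=:f,\tag{6}$$

$$|f|\le2,\qquad0\le\mu_\pm\le2,\qquad0\le\mu_\pm(1\mp v)\le4\tau.\tag{7}$$

*Proof:* For $\ell\in[-1,1]$ let $z_\ell:=v+\tau(v+\ell)$. Since $|v|\le1$, we have $z_{-1}\le v\le z_1$, and hence

$$\langle P(z_{-1})\rangle\le m\le\langle P(z_1)\rangle .$$

The function $\ell\mapsto\langle P(z_\ell)\rangle$ is continuous, so there is $\lambda\in[-1,1]$ such that $z:=z_\lambda$ satisfies $P(z)\in\mathcal K$. Define $\mu_\pm:=\frac1\tau(\pm z-1)_+$. Then

$$P(z)=z-\tau\mu_++\tau\mu_-=v+\tau f .$$

We have $\tau|f|=|P(z)-P(v)|\le|z-v|\le2\tau$. Wherever $\mu_\pm>0$,

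$$\tau\mu_\pm+(1\mp v)=\pm(z-v)\le2\tau ,$$

and both terms on the left are non-negative. This proves (7).

Now let $w\in H^2_\nu$ solve $w-\tau\Delta w=P(z)$, which is (6). Integration over $\Omega$ gives $\langle w\rangle=m$. Testing with $(w-1)_+$ gives

$$\|(w-1)_+\|^2+\tau\|\nabla(w-1)_+\|^2=(P(z)-1,(w-1)_+)\le0 .$$

Thus $w\le1$, and symmetrically $w\ge-1$. □

The following theorem is [1, Theorem 2.1], supplemented by the bounds (8).

**Theorem 2.1** *Assume* (A) *and let $T,\varepsilon,\gamma>0$. Then (1)-(4) has exactly one solution with*

$$u\in L^2(0,T;H^2(\Omega))\cap L^\infty(0,T;H^1(\Omega))\cap H^1(\Omega_T),\qquad\mu_\pm\in L^2(\Omega_T),\qquad\lambda\in L^2(0,T).$$

*This solution satisfies*

$$|\lambda|\le\gamma,\qquad0\le\mu_\pm\le2\gamma\qquad\text{a.e.}\tag{8}$$

*Proof:* Passing to the variables $x/\varepsilon$ and $\gamma t/\varepsilon^2$ and dividing the multipliers by $\gamma$, we may assume $\varepsilon=\gamma=1$.

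*The estimate.* Let $\tau=T/N$ and $u^0:=u_0$. For $n=1,\dots,N$, Lemma 2.1 with $v=u^{n-1}$ provides $u^n:=w$ and $\lambda^n,\mu^n_\pm,f^n$. We square (6), integrate over $\Omega$, and use

$$2(u^n-u^{n-1},-\Delta u^n)=2(\nabla u^n-\nabla u^{n-1},\nabla u^n)\ge\|\nabla u^n\|^2-\|\nabla u^{n-1}\|^2 .$$

Since $|f^n|\le2$, multiplying by $\tau$ and summing gives, for every $k\le N$,

$$\|\nabla u^k\|^2+\sum_{n=1}^k\tau\Big(\Big\|\frac{u^n-u^{n-1}}{\tau}\Big\|^2+\|\Delta u^n\|^2\Big)\le\|\nabla u_0\|^2+4T|\Omega| .\tag{9}$$

*The limit.* Let $u_\tau$ be the piecewise affine function of time with $u_\tau(n\tau)=u^n$. On $((n-1)\tau,n\tau]$ let $\overline u_\tau,\underline u_\tau,\lambda_\tau,\mu_{\tau,\pm}$ be equal to $u^n,u^{n-1},\lambda^n,\mu^n_\pm$, respectively. Then (6) and (7) give

$$\partial_tu_\tau-\Delta\overline u_\tau=\underline u_\tau+\lambda_\tau-\mu_{\tau,+}+\mu_{\tau,-},\qquad0\le\mu_{\tau,\pm}(1\mp\underline u_\tau)\le4\tau.\tag{10}$$

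By (9), (5) and $|u^n|\le1$, the functions $u_\tau$ are bounded in $H^1(\Omega_T)\cap L^\infty(0,T;H^1(\Omega))$, and the functions $\overline u_\tau$ are bounded in $L^2(0,T;H^2_\nu)$. Moreover, $\overline u_\tau$ and $\underline u_\tau$ differ from $u_\tau$ by at most $\tau|\partial_tu_\tau|$, which tends to zero in $L^2(\Omega_T)$. By weak compactness and Rellich's theorem, along a subsequence $N\to\infty$,

$$\begin{aligned}
u_\tau,\ \overline u_\tau,\ \underline u_\tau&\to u&&\text{in }L^2(\Omega_T),\\
u_\tau&\rightharpoonup u&&\text{in }H^1(\Omega_T)\text{ and weakly-}*\text{ in }L^\infty(0,T;H^1(\Omega)),\\
\overline u_\tau&\rightharpoonup u&&\text{in }L^2(0,T;H^2_\nu),\\
\lambda_\tau\rightharpoonup\lambda,\quad\mu_{\tau,\pm}&\rightharpoonup\mu_\pm&&\text{in }L^2(0,T)\text{ and }L^2(\Omega_T)\text{, respectively.}
\end{aligned}$$

The bounds $|\lambda_\tau|\le1$ and $0\le\mu_{\tau,\pm}\le2$ pass to weak limits, which gives (8). The equation in (10) is linear and yields (1). We obtain (2) because $u\in L^2(0,T;H^2_\nu)$ and the trace at $t=0$ is weakly continuous on $H^1(\Omega_T)$. Condition (3) follows from $u_\tau(t)\in\mathcal K$ and strong convergence. Finally, the product in (10) has one weakly and one strongly convergent factor, so

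$$\int_{\Omega_T}\mu_\pm(1\mp u)=\lim_{\tau\to0}\int_{\Omega_T}\mu_{\tau,\pm}(1\mp\underline u_\tau)=0 .$$

The integrand on the left is non-negative, and (4) follows.

*Uniqueness.* Consider two solutions $(u_i,\mu_{i,\pm},\lambda_i)$, $i=1,2$, in the stated class. Put $\mu_i:=\mu_{i,+}-\mu_{i,-}$ and $e:=u_1-u_2$. By (3) and (4),

$$\mu_1e=\mu_{1,+}(1-u_2)+\mu_{1,-}(1+u_2)\ge0,$$

and likewise $\mu_2e\le0$. We test the difference of the equations (1) with $e$. Since $\langle e\rangle=0$, the $\lambda_i$ drop out and $\frac12\frac d{dt}\|e\|^2\le\|e\|^2$. As $e(0)=0$, we conclude that $u_1=u_2=:u$.

Now (1) gives $\lambda_1-\lambda_2=\mu_1-\mu_2$, and the right-hand side vanishes a.e. on $\{|u|<1\}$. For almost all $t$ the set $\{x\mid|u(x,t)|<1\}$ has positive measure. Otherwise $u(t)^2=1$ a.e., so $u(t)\nabla u(t)=0$ and hence $\nabla u(t)=0$. Then $u(t)$ would be one of the constants $\pm1$, contradicting $|m|<1$. Since the $\lambda_i$ do not depend on $x$, we get $\lambda_1=\lambda_2$ and then $\mu_1=\mu_2$. By (4) we have $\mu_{i,+}\mu_{i,-}=0$, so $\mu_{i,\pm}=(\pm\mu_i)_+$ agree as well. □

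**Remark 2.1** *i) Let $\chi\in\mathcal K\cap H^1(\Omega)$. Then $\langle\chi-u\rangle=0$ and $(\mu_+-\mu_-)(\chi-u)\le0$. Testing (1) with $\chi-u$ therefore gives, for almost all $t$, the Allen-Cahn variational inequality*

$$\varepsilon(\partial_tu,\chi-u)+\gamma\varepsilon(\nabla u,\nabla(\chi-u))-\tfrac\gamma\varepsilon(u,\chi-u)\ge0 .$$

*ii) For the problem without mass constraint, one omits the mean value condition from $\mathcal K$ and takes $\lambda=0$ in Lemma 2.1. The same proof then gives a unique solution $(u,\mu_+,\mu_-)$.*

## 3 Convergence of the primal-dual active set method

We recall the discretization from [1, Section 4]. Let $\Omega$ be a triangulated polyhedral domain, and let $\chi_j$, $j\in\mathcal J$, be the piecewise linear nodal basis. Let $\mathbf A$ be the stiffness matrix, $\mathbf m:=(\int_\Omega\chi_j)_{j}$ and $\mathbf M:=\operatorname{diag}(\mathbf m)$. Given the previous time level $\mathbf u^{\rm old}$, put

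$$\mathbf B:=\big(\tfrac{\varepsilon^2}{\tau}-\gamma\big)\mathbf M+\gamma\varepsilon^2\mathbf A,\qquad\mathbf b:=\tfrac{\varepsilon^2}\tau\mathbf M\mathbf u^{\rm old}.$$

One implicit Euler step for the variational inequality, written with multipliers, reads

$$\mathbf B\mathbf u+\mathbf M\boldsymbol\mu-\lambda\mathbf m=\mathbf b,\qquad\mathbf m\cdot\mathbf u=m|\Omega|,\tag{11}$$

$$|u_j|\le1,\qquad(\pm\mu_j)_+(1\mp u_j)=0\qquad\text{for all }j\in\mathcal J.\tag{12}$$

Fix $c>0$. From an iterate $(\mathbf u^k,\boldsymbol\mu^k)$ the primal-dual active set method forms

$$\mathbf s^k:=\mathbf u^k+\boldsymbol\mu^k/c,\qquad\mathcal A^\pm:=\{j\mid\pm s_j^k>1\},\qquad\mathcal I:=\{j\mid|s^k_j|\le1\}.$$

The next iterate is the solution of (11) together with

$$u_j=\pm1\ \text{ for }j\in\mathcal A^\pm,\qquad\mu_j=0\ \text{ for }j\in\mathcal I.\tag{13}$$

Let $(\mathbf u^*,\boldsymbol\mu^*,\lambda^*)$ solve (11), (12), and set $\mathbf s^*:=\mathbf u^*+\boldsymbol\mu^*/c$. Let $c_p>0$ be a discrete Poincaré constant for the active set of this solution, that is,

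$$\mathbf v\cdot\mathbf M\mathbf v\le c_p\,\mathbf v\cdot\mathbf A\mathbf v\quad\text{on}\quad V:=\{\mathbf v\mid\mathbf m\cdot\mathbf v=0,\ v_j=0\text{ if }|s_j^*|>1\}.$$

The time step restriction of [1, (47)] is

$$\tau\big(1-\varepsilon^2/c_p\big)<\varepsilon^2/\gamma .\tag{14}$$

**Theorem 3.1** *Assume (14), and suppose that $|u_i^*|<1$ for some node $i$. Let*

$$r:=\min\big\{\,\big||s_j^*|-1\big|\ :\ j\in\mathcal J,\ |s_j^*|\ne1\big\}.$$

*If $\max_j|s_j^0-s_j^*|<r$, then all subsequent iterates are well defined and equal to $(\mathbf u^*,\boldsymbol\mu^*,\lambda^*)$. In particular, the method converges locally superlinearly.*

*Proof:* By (12), $u_j^*=P(s_j^*)$, and $\mu_j^*=0$ whenever $|s_j^*|\le1$. In particular $|s^*_i|<1$, so $0<r\le1$.

If $|s_j^*|\neq1$, then $s_j^0$ lies in the same component of $\mathbb R\setminus\{-1,1\}$ as $s_j^*$. If $s_j^*=\pm1$, then $j\in\mathcal A^\pm\cup\mathcal I$, and both $u_j^*=\pm1$ and $\mu_j^*=0$ hold. Hence $(\mathbf u^*,\boldsymbol\mu^*,\lambda^*)$ satisfies (13) for the sets determined by $\mathbf s^0$. Moreover, $i\in\mathcal I$, and every $j$ with $|s_j^*|>1$ is active.

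It remains to show that (11), (13) has no other solution. We argue as in [1, Theorem 4.2]. The difference $(\mathbf v,\boldsymbol\kappa,\alpha)$ of two solutions satisfies

$$\mathbf B\mathbf v+\mathbf M\boldsymbol\kappa-\alpha\mathbf m=0,\qquad\mathbf v\in V,\qquad v_j\kappa_j=0\ \text{ for all }j .$$

Multiplication by $\mathbf v$ gives

$$0=\mathbf v\cdot\mathbf B\mathbf v\ge\Big(\frac{\varepsilon^2}\tau-\gamma+\frac{\gamma\varepsilon^2}{c_p}\Big)\,\mathbf v\cdot\mathbf M\mathbf v .$$

The bracket is positive by (14), so $\mathbf v=0$. Since $\kappa_i=0$, row $i$ gives $\alpha=0$, and then $\boldsymbol\kappa=0$. Thus the first step returns the solution. The same argument applies to all later steps, which start from $\mathbf s^*$. □

## 4 Conclusions

Applying the cut-off to the reaction term and the diffusion afterwards keeps every approximation in $\mathcal K$ and bounds all three multipliers from the outset. Existence for (1)-(4) under (A) then follows from the single estimate (9), which belongs to the linear heat equation. The condition $|m|<1$ is used only for the uniqueness of the multipliers.
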